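# On the Value of a Linear Objective in Inexactly Centered Barrier Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jarre and Wright showed that a linear objective makes the first Newton direction after a reduction of the barrier parameter asymptotically exact, provided the iterate is close to the central path. We determine how much work this saves, as a function of the centering tolerance. We treat Newton's method with exact line search on convex quadratically constrained quadratic programs whose solution is nondegenerate, strictly complementary, and second-order sufficient. Let the Newton decrement at parameter $\mu$ be at most $\delta$, where $\delta$ is small and $\delta\ge\mu$, and let the new parameter be $\mu_+\le\mu/2$. With a linear objective, the worst-case number of steps needed to recenter has exact order $1+\delta^4\mu/\mu_+$ when $\mu_+$ exceeds a large multiple of $\delta^2\mu^2$. It has exact order $\delta\mu/\mu_+$ when $\mu_+$ is below a small multiple of $\delta^2\mu^2$. Corresponding bounds for quadratic objectives show that linearity multiplies the largest reduction available at bounded worst-case cost by a factor of order $\delta^{-2}$, and by no more. Along the way we confirm, for general smooth constraints, the conjecture that the centering condition of Jarre and Wright can be weakened by using the local norm.

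## 1 Introduction

This paper concerns the primal logarithmic barrier method for the problem

$$\min f(x)\qquad\text{subject to}\qquad c(x)\ge0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are of class $C^3$. The method computes an approximation $x$ to the minimizer $x(\mu)$ of

$$P(x;\mu)=f(x)-\mu\sum_{i=1}^m\ln c_i(x).$$

It then replaces $\mu$ by a smaller value $\mu_+$ and applies Newton's method to $P(\cdot;\mu_+)$.

M. H. Wright [11] showed that the first Newton step $p$ is usually infeasible. Jarre and S. J. Wright [5] showed that it is nevertheless a good direction if $f$ is linear and $w=\nabla P(x;\mu)/\mu$ satisfies $\|w\|=o(\mu^{-1/2})$. In that case the scaled step $(\mu_+/\mu)p$ agrees asymptotically with $x(\mu_+)-x$, and almost all of it is feasible, however small $\mu_+$ is. They conjectured that the condition on $w$ can be relaxed by measuring $w$ in the norm defined by the inverse Hessian.

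We ask how many Newton steps these two properties save. We measure centrality by the Newton decrement

$$\delta(x;\mu)=\Big(\tfrac1\mu\nabla P(x;\mu)^T\nabla^2P(x;\mu)^{-1}\nabla P(x;\mu)\Big)^{1/2}=\mu^{1/2}\|w\|_{\nabla^2P(x;\mu)^{-1}}. \tag{2}$$

Let $N$ be the number of Newton steps with exact line search needed to go from a point with $\delta(x;\mu)\le\delta$ to a point with $\delta(\cdot\,;\mu_+)\le1/4$. Suppose that $\mu\le\delta\le\delta_0$ and $\mu_+\le\mu/2$, where $\delta_0$ is a small constant. For convex problems with quadratic constraints that satisfy the assumptions of [5], we prove that the worst-case order of $N$ is as follows, where $C$ is a large constant.

| Objective | Moderate reduction | Deep reduction |
|---|---|---|
| linear | $1+\delta^4\mu/\mu_+$ for $\mu_+\ge C\delta^2\mu^2$ | $\delta\mu/\mu_+$ for $\mu_+\le\delta^2\mu^2/C$ |
| quadratic | $1+\delta^2\mu/\mu_+$ for $\mu_+\ge C\mu^2$ | $\mu/\mu_+$ for $\mu_+\le\mu^2/C$ |

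Each entry is an upper bound for every such problem, with constants depending on the problem. Each is attained, throughout its range, on one fixed problem in at most three variables. In particular, if the centering tolerance is held fixed, a linear objective does not improve the worst-case order at all.

The closest earlier work is [5] and its sequel by S. J. Wright [12]. The latter analyzes Newton's method separately in the span of the active constraint gradients and in its orthogonal complement, as we also do. It proves superlinear convergence for a linear objective when the parameter schedule is suitably tied to the step lengths and stopping tests. Nesterov and Tunçel [8] obtain superlinear convergence for a class of conic problems by shrinking the neighborhood of the central path with the duality gap. These results give sufficient conditions for fast convergence. We know of no earlier matching upper and lower bounds on $N$ in terms of the tolerance.

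Self-concordance gives the general bound $N=O(m\mu/\mu_+)$; see [7] and [2, §11.5]. Upper bounds for a regularized method without self-concordance appear in [4]. Lower bounds such as [1] use problems of growing dimension, whereas our problems are fixed. The practical difficulty of line searches near the boundary has long been recognized [3, 6].

- **Example:** Consider the problem
$$\min\ t+y\qquad\text{subject to}\qquad t\ge\tfrac12y^2,\quad y\ge0 .$$
Take the point $x(\mu)$ and increase $t$ by $\mu^{5/3}$. The decrement is then $\mu^{2/3}$, and $\|w\|$ has order $\mu^{-1/3}$. Hence the theorem of [5] applies for every $\mu_+\le\mu/2$. We show below that $N$ is bounded if $\mu_+=C\mu^{10/3}$. If instead $\mu_+=\mu^{10/3}/C$, then $N$ has order $\mu^{-5/3}$, although the first direction is still asymptotically exact.

From now on we write $\nu$ for $\mu_+$. Norms are Euclidean unless marked otherwise. The letter $C$ denotes a sufficiently large constant that may change from line to line. The constants $C$ and $\delta_0$, and those implied by $O(\cdot)$ and $\Omega(\cdot)$, may depend on the problem but not on $x$, $\mu$, $\nu$, or the tolerance.

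## 2 Assumptions and Preliminary Estimates

As in [5], we assume that a point $x^*$ satisfies the first-order conditions for (1) with linearly independent active gradients, strict complementarity, and the second-order sufficient condition. The active constraints are $c_1,\dots,c_q$, with $q\ge1$. For small $\mu$, the function $P(\cdot;\mu)$ then has a local minimizer $x(\mu)$ with positive definite Hessian, and $x(\mu)\to x^*$; see [3].

Multiplying a constraint by a positive number changes $P$ only by a constant. We may therefore take all active multipliers equal to $1$, and we translate so that $x^*=0$. Sums and indices run over $1,\dots,q$ unless stated otherwise. Put

$$L=f-\sum c_i,\qquad \psi=-\sum_{i>q}\ln c_i,$$

and, at a point $x$,

$$s_i=c_i(x),\quad a_i=\nabla c_i(x),\quad A=[a_1,\dots,a_q],\quad B_i=-\nabla^2c_i(x),\quad B_0=\nabla^2f(x).$$

Then $\nabla L(0)=0$, the function $\psi$ is $C^3$ near $0$, and our assumptions make the matrix

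$$K=\begin{bmatrix}\nabla^2L(0)&A(0)\\A(0)^T&0\end{bmatrix}$$

nonsingular. The barrier function and its derivatives are

$$\begin{aligned}
P(x;\nu)&=L+\nu\psi+\sum(s_i-\nu\ln s_i),\\
\nabla P(x;\nu)&=b+\sum(1-\nu/s_i)a_i,& b&=\nabla L+\nu\nabla\psi,\\
\nu^{-1}\nabla^2P(x;\nu)&=W+\sum a_ia_i^T/s_i^2,& W&=B_0/\nu+\sum B_i/s_i+\nabla^2\psi .
\end{aligned} \tag{3}$$

Near $0$ we have $b=O(\|x\|+\nu)$. If $p$ is the Newton direction and $d=(\nu/T)p$ for some $T>0$, the Newton equations can be written

$$TWd+Au=-b,\qquad a_i^Td=-\frac{s_i}{T}(s_i-\nu)+\frac{s_i^2}{T}u_i, \tag{4}$$

where the second equation defines $u\in\mathbb R^q$.

**Lemma 2.1** *There are a neighborhood $U$ of $0$ and a constant $\delta_0>0$ with the following property. Let $x\in U$ be strictly feasible, with $\nabla^2P(x;\mu)\succ0$ and $\delta(x;\mu)\le\delta$, where $\mu\le\delta\le\delta_0$. Then*

$$s_i=\mu(1+O(\delta)),\qquad \|x\|=O(\mu+\delta\sqrt\mu).$$

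*Proof.* Use (3) with parameter $\mu$. Let $s=\min\{\mu,s_1,\dots,s_q\}$, so that $\|W\|=O(1/s)$. By the Cauchy–Schwarz inequality, every $h$ satisfies

$$|h^T\nabla P(x;\mu)|\le\mu\delta\Big(\sum(a_i^Th)^2/s_i^2+C\|h\|^2/s\Big)^{1/2}. \tag{5}$$

Choose a bounded $h$ for which $A^Th$ is the $i$th unit vector. This gives

$$|1-\mu/s_i|\le C(\delta\mu/s+\mu+\|x\|).$$

If $s<\mu$, we apply this to an index with $s_i=s$ and obtain $s\ge\mu/2$, provided $U$ and $\delta_0$ are small. Thus $s\ge\mu/2$ in all cases, and $s_i=\mu(1+O(\delta+\|x\|))$ for every $i$.

Next apply (5) to unit vectors with $A^Th=0$. It shows that $\nabla L(x)+Av=O(\mu+\delta\sqrt\mu)$, where $-Av$ is the projection of $\nabla L(x)$ on the range of $A$. Since $v=O(\|x\|)$ and $s_i=O(\mu)$, Taylor's theorem gives

$$K\begin{bmatrix}x\\v\end{bmatrix}=O(\mu+\delta\sqrt\mu+\|x\|^2).$$

For small $U$ the bound on $\|x\|$ follows. In particular $\|x\|=O(\delta)$, which gives the estimate for $s_i$. ∎

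We call (1) a *convex QCQP* if $f$ and all the functions $-c_i$ are convex polynomials of degree at most two. For such a problem the $B_i$ are constant and positive semidefinite. A null vector $h$ of $\nabla^2P$ would satisfy $B_0h=\dots=B_qh=0$ and $A(0)^Th=0$. The second-order condition excludes this, so $\nabla^2P\succ0$ at all strictly feasible points.

Moreover, $P(\cdot;\nu)/\nu$ is self-concordant. We use two standard consequences ([7], [2, §9.6]).

- If $\delta(x;\nu)\le1/4$, then $P(x;\nu)-\min P(\cdot;\nu)\le\nu\,\delta(x;\nu)^2$.
- If $\delta(x;\nu)>1/4$, a Newton step with exact line search decreases $P(\cdot;\nu)$ by at least $\nu(\frac14-\ln\frac54)>\nu/38$.

For a convex QCQP, the hypothesis $x\in U$ in Lemma 2.1 is automatic when $\delta_0$ is small. Indeed, convexity gives

$$P(x/2;\mu)\le P(x;\mu)-\tfrac12(f(x)-f(0))+m\mu\ln2 .$$

The first fact then yields $f(x)-f(0)=O(\mu)$. Since $0$ is the unique solution of a convex problem, $x$ is close to $0$.

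The second fact gives a crude step count. Let $N(x)$ be the number of steps taken from $x$ until $\delta(\cdot\,;\nu)\le1/4$. We compare $P(x;\nu)$ with $P(x(\nu);\nu)$ in (3), using that $L$ is minimized at $0$ and that $s-\nu\ln s$ is minimized at $s=\nu$. For fixed $\gamma>0$, small $\nu$, and $x$ near $0$, we obtain

$$N(x)=O\Big(1+\frac{\max_is_i+\|x\|^2}{\nu}\Big)\qquad\text{if }\ \min_is_i\ge\gamma\nu. \tag{6}$$

## 3 Behavior of the First Newton Step

In this section $f$ is linear. Put $R=\mu+\|x\|$. We use only the following consequences of the hypotheses of Lemma 2.1:

$$\mu\le\delta\le\delta_0,\qquad s_i=\mu(1+O(\delta)),\qquad R^2=O(\delta\mu). \tag{7}$$

They imply $R=O(\delta)$.

Let $0<\nu\le\mu$, take $T=\mu$ in (4), and set $\hat x=x+d$. Linearity of $f$ enters through $B_0=0$, which gives

$$\mu W=\nabla^2L(0)+O(\delta)$$

uniformly in $\nu$. We also have $b=\nabla^2L(0)x+\nu\nabla\psi(0)+O(R^2)$ and $a_i^Tx=s_i+O(R^2)$. Hence (4) becomes

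$$\mu W\hat x+Au=-\nu\nabla\psi(0)+O(\delta R),\qquad a_i^T\hat x-\frac{s_i^2}{\mu}u_i=\nu+O(\delta\mu).$$

The coefficient matrix of this system is $K+O(\delta)$. With $e=(1,\dots,1)^T$, it follows that

$$\begin{bmatrix}\hat x\\u\end{bmatrix}=\nu K^{-1}\begin{bmatrix}-\nabla\psi(0)\\e\end{bmatrix}+O(\delta R). \tag{8}$$

In particular, $d=O(R)$ and $u=O(\delta)$. By (4) and (7), for $0\le\alpha\le3$,

$$\begin{aligned}c_i(x+\alpha d)&=\mu-\alpha(\mu-\nu)+O(\delta\mu),\\ \nabla c_i(x+\alpha d)^Td&=-(\mu-\nu)+O(\delta\mu).\end{aligned} \tag{9}$$

These estimates do not require convexity, and they settle the conjecture of [5].

**Theorem 3.1** *Let $f$ be linear, and fix $\rho\in(0,1)$. Suppose that $x$ satisfies the hypotheses of Lemma 2.1 and that $0<\nu\le\rho\mu$. With $\delta_0$ and $C$ allowed to depend on $\rho$, we have*

$$\|x+(\nu/\mu)p-x(\nu)\|\le C\delta\,\|x-x(\nu)\|,$$

*and $x+\alpha(\nu/\mu)p$ is strictly feasible for $0\le\alpha\le1-C\delta$.*

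*Proof.* Apply Lemma 2.1 and (8) to the point $x(\nu)$, with $\mu$ and $\delta$ both replaced by $\nu$. The Newton step there is zero, so $x(\nu)$ equals the leading term of $\hat x$ in (8) up to $O(\nu^2)$. Thus $\hat x-x(\nu)=O(\delta R)$.

Since $c_1(x)-c_1(x(\nu))=\mu-\nu+O(\delta\mu)$, we have $\mu=O(\|x-x(\nu)\|)$. Also $\|x\|\le\|x-x(\nu)\|+O(\mu)$. Therefore $R=O(\|x-x(\nu)\|)$, which proves the first claim. The second follows from (9), since the inactive constraints are positive near $0$. ∎

By (2), both conclusions of [5] therefore hold when $\|w\|_{\nabla^2P^{-1}}=o(\mu^{-1/2})$.

To compare the two norms, consider $\min x$ subject to $x\ge0$, at the point $x=\mu(1+\delta)$. The decrement is $\delta$, while $|w|=\delta/(\mu(1+\delta))$ can be much larger than $\mu^{-1/2}$. The relative error of the scaled step is exactly $\delta$, so the first estimate of the theorem is sharp.

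We next locate the point found by the line search.

**Lemma 3.2** *Consider a convex QCQP with linear objective. If (7) holds and $\nu\le\mu/2$, the first iterate $x^1$ satisfies*

$$\|x^1\|=O(\delta R+\nu),\qquad \frac{\nu}{2q}\le c_i(x^1)\le\nu+O(\delta\mu).$$

*Proof.* Write $x^1=x+\alpha d$. By (9), the point $x+3d$ is infeasible, so $\alpha<3$. The derivative of $L+\nu\psi$ along this segment is $O(R^2)=O(\delta\mu)$. Stationarity of $P$ along the line, together with (9), gives

$$\sum\nu/c_i(x^1)=q(1+O(\delta)).$$

This proves the lower bound on $c_i(x^1)$. It also shows that the harmonic mean of the $c_i(x^1)$ is $\nu(1+O(\delta))$. By (9) these numbers differ from one another by $O(\delta\mu)$, so each equals $\nu+O(\delta\mu)$. Using (9) again, we get $\alpha=1+O(\delta)$. Hence $x^1=\hat x+O(\delta R)$, and (8) completes the proof. ∎

## 4 Behavior of the Later Newton Steps

From here on, (1) is a convex QCQP, with $f$ linear or quadratic. Our aim is to remove the term $\max_is_i$ from (6) when it is small compared with $\sqrt\nu$. We show that in this situation each line search brings at least one large slack down to order $\nu$.

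The slacks may differ by many orders of magnitude, so we need an estimate that is independent of their ratios. It comes from a theorem of Stewart [9] and Todd [10]: *if $X$ has full column rank, then $(X^TDX)^{-1}X^TD$ is bounded uniformly over all positive definite diagonal matrices $D$.*

**Lemma 4.1** *There is a constant $C$ such that, whenever $M=\sum_{i=0}^q\theta_iB_i$ with all $\theta_i\ge1$,*

$$\|d\|\le C\big(\|A(0)^Td\|+\|Md+A(0)u\|\big)\qquad\text{for all }d,\ u.$$

*Proof.* The case $q=n$ is immediate. Otherwise, let the columns of $Q$ be an orthonormal basis for the null space of $A(0)^T$. Write $d=d_0+Qt$ with $\|d_0\|\le C\|A(0)^Td\|$. Then

$$t=(Q^TMQ)^{-1}Q^T(Md+A(0)u)-(Q^TMQ)^{-1}Q^TMd_0 .$$

The inverse is uniformly bounded, because $Q^TMQ\succeq Q^T\nabla^2L\,Q\succ0$. Stack the matrices $B_i^{1/2}$ into a matrix $G$, so that $M=G^TDG$ with $D$ positive diagonal. The matrix $X=GQ$ has full column rank. Hence $(Q^TMQ)^{-1}Q^TM=(X^TDX)^{-1}X^TDG$ is uniformly bounded as well. ∎

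**Lemma 4.2** *For each $\gamma\in(0,1/(15q)]$ there is $\epsilon\in(0,1/2)$ with the following property. Let $x$ be strictly feasible, put $r=\nu+\|x\|$ and $S=\max_is_i$, and suppose that*

$$\min_is_i\ge\gamma\nu,\qquad S\le\epsilon\sqrt\nu,\qquad \nu+r^2\le\epsilon^2S. \tag{10}$$

*Then the next iterate $x^+$ has the following properties.*

*(i) $\|x^+\|=O(r+S)$.*

*(ii) $\gamma\nu/4\le c_i(x^+)\le S$ for $i=1,\dots,q$.*

*(iii) Fewer active constraints have a value above $3\nu$ at $x^+$ than at $x$.*

*Proof.* Constants in this proof may depend on $\gamma$ but not on $\epsilon$. Conditions (10) imply $S\le\epsilon^4$ and $r\le\epsilon^3$, so $x$ is close to $0$.

Take $T=S$ in (4). Then $SW=M+S\nabla^2\psi$, where $M=(S/\nu)B_0+\sum(S/s_i)B_i$. Thus $SW\succeq\nabla^2L\succeq0$ and $\|SW\|=O(S/\nu)$. Define

$$E=S\,d^TWd+\sum s_i^2u_i^2/S .$$

Multiplying the first equation of (4) by $d^T$ and using the second, we obtain

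$$E=\sum u_i\frac{s_i}{S}(s_i-\nu)-b^Td\le C(S\|u\|+r\|d\|). \tag{11}$$

Because $A$ has full column rank, the first equation of (4) gives

$$\|u\|\le C(\|SWd\|+r)\le C\big(\sqrt{SE/\nu}+r\big).$$

The second-order condition and the second equation of (4) give

$$\|d\|^2\le C\big(\|A^Td\|^2+d^T\nabla^2L\,d\big)\le C(S^2+E).$$

Substituting these two bounds in (11), we find $E=O(S^3/\nu+r^2+S^2)=O(\epsilon^2S)$. Consequently,

$$u=O(\epsilon^2),\qquad \|d\|\le1,\qquad d^TB_id\le s_iE/S=O(\epsilon^2s_i). \tag{12}$$

Since $A=A(0)+O(r)$, equations (4) and (12) show that $Md+A(0)u$ and $A(0)^Td$ are both $O(r+S)$. Lemma 4.1 now gives $d=O(r+S)$.

We turn to the line search. Put $z_i=s_i/\nu$, $Z=S/\nu\ge\epsilon^{-2}$, and $\kappa_i=s_i/S$. For $0\le\alpha\le2$, (4) and (12) yield

$$\begin{aligned}z_i^+&:=c_i(x+\alpha d)/\nu=z_i\big(1-\alpha\kappa_i+O(\epsilon^2)\big),\\ v_i&:=-\,dz_i^+/d\alpha=z_i\big(\kappa_i+O(\epsilon^2)\big).\end{aligned}$$

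Some $\kappa_i$ equals $1$, so every feasible step has $\alpha<2$. This proves (i).

The derivative of $(L+\nu\psi)/\nu$ along the segment is $O((r+S)^2/\nu)=O(\epsilon^2Z)$. At the minimizing $\alpha$, therefore,

$$\sum(1-1/z_i^+)\,v_i=O(\epsilon^2Z). \tag{13}$$

If $\kappa_i\le1/4$, then $z_i^+\ge z_i/4\ge\gamma/4$ and $|v_i|/z_i^+\le2$. If $\kappa_i>1/4$, then $v_i\ge Z/20$. Since $|v_i|\le2Z$ for all $i$, (13) gives

$$\sum_{\kappa_i>1/4}v_i/z_i^+\le2qZ+2q+O(\epsilon^2Z)\le3qZ .$$

Hence $z_i^+\ge1/(60q)\ge\gamma/4$ also when $\kappa_i>1/4$.

If $z_i\ge2$, then $a_i^Td<0$ by (4) and (12), so concavity gives $z_i^+\le z_i$ and $v_i>0$. If $z_i<2$, then $z_i^+\le3$. This completes (ii), and it shows that $z_i\le3$ implies $z_i^+\le3$.

Suppose finally that every index with $z_i>3$ has $z_i^+>3$. These indices contribute positive terms to (13), and an index with $\kappa_i=1$ contributes at least $Z/3$. Every other index has $\kappa_i\le3\epsilon^2$ and contributes at most $4$ in absolute value. For small $\epsilon$ this contradicts (13), so (iii) holds. ∎

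**Proposition 4.3** *There is $\epsilon_0>0$ such that*

$$N(x)=O(1+\|x\|^2/\nu)$$

*whenever $\|x\|\le\epsilon_0$ and $\nu/(2q)\le s_i\le\epsilon_0\sqrt\nu$ for $i=1,\dots,q$.*

*Proof.* Choose one $\epsilon$ that serves in Lemma 4.2 for all of $\gamma_j=4^{-j}/(15q)$, $0\le j\le q$, and take $\epsilon_0\le\epsilon$ small. Apply the lemma to successive iterates for as long as the last condition in (10) holds. By (ii), the other two conditions persist, with $\gamma_j$ in place of $\gamma$ after $j$ steps.

The last condition implies $S>3\nu$, so by (iii) it fails after at most $q$ steps. At that iterate, (i) gives $r=O(\|x\|+\sqrt\nu)$, and we have $S<\epsilon^{-2}(\nu+r^2)$ and $\min_is_i\ge\gamma_q\nu$. The claim follows from (6). ∎

The upper bounds are now immediate. Let $\delta(x;\mu)\le\delta$, where $\mu\le\delta\le\delta_0$, and let $\nu\le\mu/2$. By Lemma 2.1, we have $\mu/2\le s_i\le2\mu$ and $R^2=O(\mu^2+\delta^2\mu)$. Applying (6) and Proposition 4.3 at $x$ gives

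$$N=O(\mu/\nu)\ \text{ always},\qquad N=O(1+\delta^2\mu/\nu)\ \text{ if }\nu\ge C\mu^2. \tag{14}$$

If $f$ is linear, we apply them at $x^1$ instead. Under (7) alone, Lemma 3.2 gives

$$N=O(1+\delta\mu/\nu)\ \text{ always},\qquad N=O(1+\delta^2R^2/\nu)\ \text{ if }\nu\ge C\delta^2\mu^2. \tag{15}$$

With the estimate of $R$ just quoted, the last bound is $O(1+\delta^4\mu/\nu)$.

## 5 Slow Progress along a Curved Boundary

The lower bounds come from four problems in the variables $(t_1,\dots,t_k,y)$, with $k\le2$. Each has the constraints

$$s_i=t_i-\tfrac12y^2\ge0,\qquad i=1,\dots,k,$$

and a barrier function of the form $P=\sum(s_i-\nu\ln s_i)+\varphi(y)$. In this section sums run over $1,\dots,k$, and $\eta=\varphi''-k$.

| Problem | $k$ | Objective | Extra constraint | $\varphi(y)$ | $\eta(y)$ |
|---|---|---|---|---|---|
| E1 | 2 | $t_1+t_2$ | none | $y^2$ | $0$ |
| E2 | 1 | $t_1+y$ | $y\ge0$ | $y+\frac12y^2-\nu\ln y$ | $\nu/y^2$ |
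| E3 | 1 | $t_1+\frac12y^2$ | none | $y^2$ | $1$ |
| E4 | 1 | $t_1+y+\frac12y^2$ | $y\ge0$ | $y+y^2-\nu\ln y$ | $1+\nu/y^2$ |

All four satisfy the assumptions of Section 2 at the origin, with unit multipliers.

Put $z_i=s_i/\nu$ and $\Lambda=\eta+\sum1/z_i$, and let $e_y$ be the unit vector in the $y$ direction. Then

$$\nabla P=\sum(1-1/z_i)a_i+\varphi'e_y,\qquad \nabla^2P=\sum\nu a_ia_i^T/s_i^2+\Lambda e_ye_y^T .$$

The vectors $a_1,\dots,a_k,e_y$ form a basis, so

$$a_i^Tp=s_i(1-z_i),\qquad p_y=-\frac{\varphi'}{\Lambda},\qquad \delta(x;\nu)^2=\sum(z_i-1)^2+\frac{\varphi'^2}{\nu\Lambda}. \tag{16}$$

The next lemma shows that an iterate that comes close to a curved constraint stays close to it for a long time.

**Lemma 5.1** *Let $Y\ge32\sqrt\nu$ and $\Gamma\ge4\sqrt\nu$. Suppose that $\varphi'\ge\Gamma$ and $0\le\eta\le2$ on $[Y/4,Y]$. From a strictly feasible point with $y=Y$ and $\min_is_i\le\nu$, Newton's method with exact line search needs at least $Y\Gamma/(304\nu)$ steps to reach $\delta(\cdot\,;\nu)\le1/4$. With arbitrary positive step lengths that preserve strict feasibility, it needs at least $Y/(6\sqrt\nu)$ steps.*

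*Proof.* Put $\chi=\Gamma/\sqrt\nu\ge4$. No point with $y\in[Y/2,Y]$ passes the stopping test. Indeed, by (16) such a point would have all $z_i\ge3/4$, hence $\Lambda<5$ and $\delta(x;\nu)^2>\chi^2/5$. It therefore suffices to bound the number $J$ of steps taken until $y<Y/2$.

Consider a step from a point with $y\in[Y/2,Y]$ and $z:=\min_iz_i\le1$. If it decreases $y$ by $\ell\sqrt\nu$, then by (16),

$$z_i^+=z_i+\beta_i\ell-\tfrac12\ell^2,\qquad \beta_i=z_i(1-z_i)\Lambda\sqrt\nu/\varphi'(y). \tag{17}$$

Since $z\Lambda\le4$, we have

$$0\le\beta_i\le\frac{4z_i(1-z_i)}{z\chi}\qquad\text{whenever }z_i\le1. \tag{18}$$

Let $j$ be an index with $z_j=z$, so that $\beta_j\le4(1-z)/\chi\le1-z$. For any strictly feasible step, (17) gives

$$z_j^+\le z+\tfrac12\beta_j^2\le1,\qquad \ell\le2\beta_j+\sqrt{2z}<3. \tag{19}$$

Thus the condition $z\le1$ persists, and the new value $y^+$ is at least $Y/4$. Each step moves $y$ by less than $3\sqrt\nu$, which proves the claim for arbitrary step lengths.

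For exact line search we track $\sigma=\chi\sqrt z\le\chi$. By (19),

$$\ell\le(8+2\sigma)/\chi,\qquad \sigma^+\le\sqrt{\sigma^2+8}\le\sigma+3. \tag{20}$$

Stationarity along the line reads

$$\sum(1/z_i^+-1)(\ell-\beta_i)=\varphi'(y^+)/\sqrt\nu\ge\chi .$$

Select an index $i$ whose term is at least $\chi/2$, and call the step *exceptional* if $z_i>1$. In that case $\beta_i<0$, so $z_i^+<1$. The only other index is $j$, and $z_j^+\le1$. Two consecutive steps therefore cannot both be exceptional.

We claim that every step that is not exceptional satisfies

$$\sigma^+\le\sigma/2+11. \tag{21}$$

For $\sigma<16$ this follows from (20), so let $\sigma\ge16$. Then (19) gives $\ell\le2\sqrt z$, and (18) gives $\beta_i\ell\le8z_i/\sigma$. Hence $z_i^+\le2$, which implies $|1/z_i^+-1|\le1/z_i^+$. By the choice of $i$,

$$z_i^+\le\frac2\chi\max\{\ell,\beta_i\}\le\max\Big\{\frac{4z}{\sigma},\frac{8z_i}{\sigma^2}\Big\}\le\frac{z_i}2. \tag{22}$$

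On the other hand, $z_i^+\ge z_i-\ell^2/2$, so $z_i\le\ell^2\le4z$. Substituting this in (22) gives $z_i^+\le4z/\sigma$. Thus $\sigma^+\le2\sqrt\sigma\le\sigma/2$, and (21) holds.

Let $\sigma_1,\dots,\sigma_J$ be the values of $\sigma$ at the start of the $J$ steps, and let $\Sigma$ be their sum. By (20) and (21), $\sigma_{l+2}\le\sigma_l/2+14$. Hence $\Sigma\le2\chi+\Sigma/2+14J$, that is, $\Sigma\le4\chi+28J$. Adding the bounds on $\ell$ in (20), we get

$$\frac{Y}{2\sqrt\nu}\le\frac{8J+2\Sigma}{\chi}\le8+\frac{64J}{\chi}.$$

Since $Y\ge32\sqrt\nu$, this gives $J\ge Y\Gamma/(256\nu)$, which implies the stated bound. ∎

It remains to show that the long first step leads to such a point. We take $\mu\le\delta\le1/64$ and $\nu\le\mu/2$. All the starting points below have $s_i\ge\mu$, so $N\ge1$, and by (16) every $s_i$ decreases along the first ray $x+\alpha p$. By concavity of $s_1$, a strictly feasible step satisfies

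$$\alpha<\nu/(s_1-\nu). \tag{23}$$

Suppose we know that $y\ge Y_0\ge32\sqrt\nu$ at every strictly feasible point of this ray. For $y\ge8\sqrt\nu$ we have $0\le\eta\le2$, with $\varphi'=2y$ in E1 and E3 and $\varphi'\ge1/2$ in E2 and E4. The derivative of $P$ along the ray is therefore negative as long as all $s_i\ge\nu$. So the line search stops at a point with $\min_is_i<\nu$ and $y=Y\ge Y_0$. Lemma 5.1, with $\Gamma=Y/2$ or $\Gamma=1/2$, gives

$$N=\Omega(Y_0^2/\nu)\ \text{ in E1 and E3},\qquad N=\Omega(Y_0/\nu)\ \text{ in E2 and E4}. \tag{24}$$

We now find $Y_0$ for each problem.

**Problem E1.** Start from $s_1=\mu(1+\theta)$ and $s_2=\mu$, with $0\le\theta\le1/2$ and $0<y\le\sqrt\mu$. Put $\xi=\theta+y^2/\mu$, and assume $\nu\le\xi\mu/10$. By (16), a step that replaces $y$ by $(1-\zeta)y$ multiplies $s_1$ by

$$1-\zeta(1+\theta/2)(1-\nu/s_1)-\zeta^2y^2/(2s_1).$$

This factor decreases with $\zeta$. At $\zeta=1-\xi/10\ge0.85$ it is at most $\xi/10+\nu/\mu-0.24\,\xi<0$. Every feasible step therefore has

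$$\zeta<1-\xi/10,\qquad\text{and we may take}\quad Y_0=\xi y/10. \tag{25}$$

Choose $\theta=\delta/2$ and $y=\delta\sqrt\mu/2$. Formula (16), with parameter $\mu$, gives $\delta(x;\mu)^2\le\delta^2/4+3\delta^2/5\le\delta^2$. Also $Y_0\ge\delta^2\sqrt\mu/40$. For $\nu\le\delta^4\mu/C$, (24) yields $N=\Omega(\delta^4\mu/\nu)$. Since $N\ge1$, we have $N=\Omega(1+\delta^4\mu/\nu)$ for all $\nu\le\mu/2$.

**Problem E2.** Start from $s_1=\mu(1+\delta)$ and the positive root of $y+y^2=\mu$. Then $y\ge\mu/2$ and $\delta(x;\mu)=\delta$. At parameter $\nu$ we have $0<\varphi'\le\mu/y$ and $\Lambda\ge\nu/y^2$, so $|p_y|\le\mu y/\nu$. If $\nu\le\delta\mu/2$, then by (23) a feasible step decreases $y$ by at most $y/(1+\delta/2)$. We may take $Y_0=\delta\mu/6$. Thus $N=\Omega(\delta\mu/\nu)$ for $\nu\le\delta^2\mu^2/C$. The example in Section 1 is the case $\delta=\mu^{2/3}$.

**Problem E3.** Start from $s_1=\mu$ and $y=\delta\sqrt\mu/2$, so that $\delta(x;\mu)^2=\delta^2/2$. Here $|p_y|\le2y$, and (23) gives $\alpha<2\nu/\mu$. For $\nu\le\delta^2\mu/C$ we may take $Y_0=\delta\sqrt\mu/4$. As in E1, it follows that $N=\Omega(1+\delta^2\mu/\nu)$ for all $\nu\le\mu/2$.

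**Problem E4.** Start from $x(\mu)$, where $s_1=\mu$ and $y+2y^2=\mu$. Here $y\ge\mu/2$, $|p_y|\le2$, and $\alpha<2\nu/\mu$. For $\nu\le\mu^2/C$ we may take $Y_0=\mu/4$, and so $N=\Omega(\mu/\nu)$.

Together with (14) and (15), these four estimates prove the main result.

**Theorem 5.2** *Let (1) be a convex QCQP satisfying the assumptions of Section 2. There are constants $\delta_0$ and $C$ for which the following holds. Let $\mu\le\delta\le\delta_0$ and $0<\mu_+\le\mu/2$, and let $x$ be strictly feasible with $\delta(x;\mu)\le\delta$. Let $N$ be the number of Newton steps with exact line search needed to reach $\delta(\cdot\,;\mu_+)\le1/4$ from $x$.*

*(i) If $f$ is linear, then*
$$N=O(1+\delta^4\mu/\mu_+)\ \text{ for }\mu_+\ge C\delta^2\mu^2,\qquad N=O(\delta\mu/\mu_+)\ \text{ for }\mu_+\le\delta^2\mu^2/C.$$

*(ii) If $f$ is quadratic, then*
$$N=O(1+\delta^2\mu/\mu_+)\ \text{ for }\mu_+\ge C\mu^2,\qquad N=O(\mu/\mu_+)\ \text{ for }\mu_+\le\mu^2/C.$$

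*These four bounds are attained up to constant factors on E1, E2, E3, and E4, respectively: for every $(\mu,\mu_+,\delta)$ in the stated range, some admissible starting point requires that order of steps.*

The same arguments apply to the Euclidean tolerance used in [5].

**Theorem 5.3** *Let (1) be as in Theorem 5.2, with $f$ linear. Let $\omega\ge1$, $\mu\omega^2\le\delta_0$, and $C\mu^4\omega^4\le\mu_+\le\mu/2$. From every strictly feasible point with $\|w\|\le\omega$,*

$$N=O(1+\mu^4\omega^6/\mu_+).$$

*On E1, for every such $(\mu,\mu_+,\omega)$, some point with $\|w\|=\omega$ attains this bound up to a constant factor.*

*Proof.* By [5, Theorem 3.1], the system $\nabla f(x)-\sum_{i=1}^m\lambda_i\nabla c_i(x)=\mu w$, $\lambda_ic_i(x)=\mu$ has a strictly feasible solution within $O(\mu(1+\|w\|))$ of $(x^*,\lambda^*)$, provided $\mu(1+\|w\|)$ is small. By strict convexity of $P$, its primal part is the given point. Thus $R=O(\mu\omega)$ and $s_i=\mu(1+O(\mu\omega))$, so (7) holds with $\delta=\mu\omega^2$. The upper bound follows from (15).

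For the lower bound, take $\theta=0$ and $y=\mu\omega/2$ in E1. Then $\|w\|=\omega$, and (25) gives $Y_0=\mu^2\omega^3/80$. Use (24) when $\mu_+\le\mu^4\omega^6/C$, and $N\ge1$ otherwise. ∎

## 6 Discussion

Theorem 5.2 identifies how far the barrier parameter can be reduced at bounded worst-case cost. Define

$$\tau_{\rm quad}=\mu(\mu+\delta^2),\qquad \tau_{\rm lin}=\delta^2\,\tau_{\rm quad},$$

and let $\tau$ be the value for the given type of objective. The count $N$ is bounded when $\mu_+\ge C\tau$. When $\mu_+/\tau\to0$, the larger of the counts for the two corresponding examples tends to infinity. In this sense a linear objective is worth a factor of order $\delta^{-2}$.

For a tolerance $\delta=\mu^a$ with $0<a\le1$, the critical power of $\mu$ is $\min\{1+4a,\,2+2a\}$ for a linear objective and $\min\{1+2a,\,2\}$ for a quadratic one. For a fixed tolerance, the worst case is of order $\mu/\mu_+$ with either objective.

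Once the first line search has been carried out exactly, no choice of later step lengths can lower these thresholds. The values of $Y_0^2$ in our four problems have orders $\delta^4\mu$, $\delta^2\mu^2$, $\delta^2\mu$, and $\mu^2$. The last assertion of Lemma 5.1 therefore gives a worst-case bound of $\Omega(\sqrt{\tau/\mu_+})$ steps for arbitrary positive feasible step lengths after the first.

- **Example:** The rate $o(\mu^{-1/2})$ in [5] cannot be replaced by a small multiple of $\mu^{-1/2}$, in either norm, without losing the long feasible step. In E1, take $\theta=0$ and $y=\epsilon\sqrt\mu$, with $\epsilon\in(0,1]$ fixed. Then
$$\|w\|=2\epsilon\mu^{-1/2},\qquad \|w\|_{\nabla^2P^{-1}}=\sqrt2\,\epsilon\mu^{-1/2}.$$
The scaled step $(\mu_+/\mu)p$ corresponds to $\zeta=1$. By (25), less than a fraction $1-\epsilon^2/10$ of it is feasible when $\mu_+\le\epsilon^2\mu/10$. By (24), recentering takes $\Omega(\epsilon^6\mu/\mu_+)$ steps, which is unbounded whenever $\mu_+/\mu\to0$.

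Our results have three limitations. The lower bounds depend on the long first step, and they do not apply to methods that deliberately stop well short of the boundary or that use primal-dual directions. The upper bounds on $N$, unlike Theorem 3.1, are proved only for convex quadratic data. Finally, we have not tracked how the constants depend on the dimension or conditioning of the problem, so the passage between the two columns of the table in Section 1 is located only to within a constant factor.

## References

[1] X. Allamigeon, S. Gaubert, and N. Vandame, *No self-concordant barrier interior point method is strongly polynomial*, arXiv:2201.02186, 2022.

[2] S. Boyd and L. Vandenberghe, *Convex Optimization*, Cambridge University Press, Cambridge, 2004.

[3] A. Forsgren, P. E. Gill, and M. H. Wright, *Interior methods for nonlinear optimization*, SIAM Review 44 (2002), 525–597.

[4] F. Hamad and O. Hinder, *An adaptive interior-point method with backtracking line search for convex constrained optimization*, arXiv:2607.12318, 2026.

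[5] F. Jarre and S. J. Wright, *On the role of the objective function in barrier methods*, Preprint MCS-P485-1294, Argonne National Laboratory, 1994. Revised as S. J. Wright and F. Jarre, *The role of linear objective functions in barrier methods*, Mathematical Programming 84 (1999), 357–373. Our citations refer to the preprint.

[6] W. Murray and M. H. Wright, *Line search procedures for the logarithmic barrier function*, SIAM Journal on Optimization 4 (1994), 229–246.

[7] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[8] Yu. Nesterov and L. Tunçel, *Local superlinear convergence of polynomial-time interior-point methods for hyperbolic cone optimization problems*, arXiv:1412.1857, 2014.

[9] G. W. Stewart, *On scaled projections and pseudoinverses*, Linear Algebra and Its Applications 112 (1989), 189–193.

[10] M. J. Todd, *A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm*, Operations Research 38 (1990), 1006–1018.

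[11] M. H. Wright, *Why a pure primal Newton barrier step may be infeasible*, SIAM Journal on Optimization 5 (1995), 1–12.

[12] S. J. Wright, *On the convergence of the Newton/log-barrier method*, Mathematical Programming 90 (2001), 71–100.
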